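# A NECESSARY AND SUFFICIENT CONDITION FOR FINITE LOSS IN NOISY PROBLEM BASES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive scheme tries structures one at a time and receives a noisy payoff for each. The gap of a structure is the amount by which its mean payoff falls short of the optimum value. The loss, or regret, of the scheme is the sum of the gaps of the structures it tries.

A class of environments is an arena if one can draw a random sequence of structures, without seeing any payoffs, that has finite loss with positive probability in each environment of the class. We prove that a scheme which knows the optimum value can have finite loss with probability 1 throughout a class if and only if the class is an arena. The space of structures and the class are arbitrary, and the optimum need not be attained.

The two alternatives are far apart. In an arena, the gaps can be made to tend to zero at any prescribed speed by a plan that only samples, duplicates and selects. Outside an arena, with normal noise, every scheme has an environment in which even the squared gaps have an infinite sum with probability 1. This threshold is exact.

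When the optimum value is unknown, the loss in an arena can still be made to grow as slowly as we please. Among Borel classes of continuous environments on a compact metric space, only arenas have this property.

## CHAPTER 1

## INTRODUCTION

Holland (1970) introduced reproductive plans as a model of duplication and selection in genetic adaptation. Such a plan draws strategies from an initial distribution, compares their payoffs with the best payoff possible, and gives more trials to those that do well. His aim was a robust plan, one whose total loss over all time is finite with probability 1. His hypothesis was that strategies of finite loss have positive initial probability. Following Martin (1973), we call this situation an arena.

Martin showed that these plans converge in finite restricted deterministic arenas, but that their loss is infinite. She then looked for a counterpart of the arena when payoffs are random. Each of her four candidate definitions was vacuous, for reasons developed in Koopmans, Martin, Pathak and Qualls (1974). The underlying question remained: for which classes of noisy environments can any scheme achieve finite loss?

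For finitely many structures much is now known from the theory of bandit problems. If the optimum value is unknown, the expected loss generally grows logarithmically (Lai and Robbins, 1985). If it is known, the expected loss can be bounded (Bubeck, Perchet and Rigollet, 2013; Garivier, Ménard and Stoltz, 2019). Lattimore and Munos (2014) obtain bounded loss from other relations among the means. These results depend on there being a smallest positive gap.

For infinite spaces, the known characterizations concern larger losses. Kleinberg and Slivkins (2010) determine the metric spaces on which Lipschitz payoffs permit nearly logarithmic expected loss. Hanneke and Wang (2024) characterize the arbitrary noisy classes that permit uniformly sublinear loss, by a quantity called the maximin volume. Without noise that question can be independent of the axioms of set theory (Hanneke and Yang, 2023). We know of no earlier characterization of finite loss for arbitrary classes.

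There is a good reason to doubt that an arena could be enough. A strategy whose gap at time $t$ is $t^{-2/3}$ has infinite loss. Yet with normal noise, its payoff sequence has the same null sets as that of a perfect strategy (Kakutani, 1948). Any test that rejects the first with probability 1 also rejects the second.

Our plan arranges not to meet such gaps. If a structure is tried $N$ times, a large gap is detected and a very small gap is harmless. The troublesome gaps form an interval that depends on $N$. We draw $N$ at random from many values whose intervals are disjoint, so that any given gap is unlikely to be troublesome.

Several ingredients come from elsewhere. Keeping a candidate until a sequential test rejects it is familiar from Robbins (1970) and Cover (1973). Randomizing a threshold so that an unknown number seldom lies near it is used by Impagliazzo, Lei, Pitassi and Sorrell (2022). Our converse feeds artificial payoffs to a scheme, as Hanneke and Wang do over a finite horizon.

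Chapter 2 defines the plan. Chapter 3 proves the main result, Theorem 3.7, and shows that three natural strengthenings are false. Chapter 4 treats an unknown optimum value.

## CHAPTER 2

## DUPLICATION PLANS

This chapter fixes the model and describes the plan. Throughout, $A$ is a measurable space whose points are called structures, and $\mathbb N=\{1,2,\dots\}$.

**Definition 2.1:** A *problem basis* assigns measurably to each $a\in A$ a payoff distribution $\mu(a)$ with mean $\bar\mu(a)$. The means lie in an interval of length 1, and the variances have a finite bound $\sigma^2$. Each trial of $a$ returns a fresh, independent payoff with distribution $\mu(a)$. The *optimum value* is $\mu^*=\sup_a\bar\mu(a)$. The *environment* of the basis is the gap function
$$\Delta(a)=\mu^*-\bar\mu(a).$$

Thus an environment is a measurable function from $A$ to $[0,1]$ with infimum 0. A basis is *over* a class $\mathcal E$ if its environment belongs to $\mathcal E$.

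**Definition 2.2:** A *scheme* chooses the structure $a_t$ tried at time $t$ as a measurable function of a random seed and the previous payoffs. An *informed scheme* may also use the number $\mu^*$. The *loss* up to time $T\le\infty$ is
$$L_T=\sum_{t\le T}\Delta(a_t).$$

**Definition 2.3:** A *strategy* is a sequence $s=(s_1,s_2,\dots)$ of structures. A class $\mathcal E$ of environments is an *arena* if there is a probability distribution $Q$ on strategies such that
$$Q\Big\{s:\sum_t\Delta(s_t)<\infty\Big\}>0\qquad\text{for every }\Delta\in\mathcal E .$$
It is a *pure arena* if there is a probability distribution $\pi$ on $A$ with $\pi\{\Delta=0\}>0$ for every $\Delta\in\mathcal E$.

Constant strategies show that a pure arena is an arena. Mixing distributions shows that both kinds of class are closed under countable unions.

Definition 2.3 adapts Martin's Definition 3.3. We apply it to mean payoffs, and we require one initial distribution for the whole class. Our strategies use no feedback, but Theorem 3.7 shows that allowing them noisy feedback would give the same classes. Martin also measures loss from a varying benchmark $\mu_t^*\le\mu^*$. If this is a given sequence tending to $\mu^*$, we recover our condition by restricting each strategy to a sequence of times along which $\mu^*-\mu_t^*$ is summable.

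**Example 2.4:** If $A$ is countable, the environments in which the optimum is attained form a pure arena. If $A$ is a cube, so do the environments whose optimal structures fill a set of positive volume.

**Example 2.5:** Let $A=\mathbb N\times\mathbb N$, and regard $(i,k)$ as the $k$th refinement of the $i$th design. Let $\mathcal E$ contain every environment in which $\Delta(i,k)=O(k^{-c})$ for some $i$ and some $c>0$. The strategies $s_t=(i,2^t)$ show that $\mathcal E$ is an arena. It is not pure, since some of its members have no optimal structure. Nothing is assumed about the other designs, which may approach the optimum slowly or erratically.

Our positive results hold in all problem bases. Negative results require that some noise be present.

**Definition 2.6:** A *regular noise* is a family of distributions $\nu_x$, $0\le x\le1$, with means $-x$, bounded variances and jointly measurable densities $d\nu_x/d\nu_0$, such that for some constant $\kappa$
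$$\int (d\nu_x/d\nu_0)^2\,d\nu_0\le e^{\kappa x^2}.$$
It associates with an environment $\Delta$ the basis $\mu(a)=\nu_{\Delta(a)}$.

Normal payoffs of any variance $\sigma^2>0$ are regular, with $\kappa=1/\sigma^2$. Payoffs with values $\pm1$ are regular, with $\kappa=1$. All these bases have $\mu^*=0$, so negative results about them apply to informed schemes as well.

The following symbols recur.

- $P_\Delta$ is the law of the seed and payoffs of a scheme in the environment $\Delta$, under a specified regular noise.
- $P_0$ is the same law when every gap is zero. The payoffs are then independent with distribution $\nu_0$.
- $\gamma_\varepsilon(\mathcal E)=\sup_\pi\inf_{\Delta\in\mathcal E}\pi\{\Delta\le\varepsilon\}$ is the maximin volume of Hanneke and Wang. The supremum is over distributions on $A$.

**Definition 2.7:** Let $Q$ be a distribution on strategies and $\rho(1)\ge\rho(2)\ge\cdots$ a positive sequence. The *duplication plan* $\mathrm{DP}(Q,\rho)$ is the following informed scheme.

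1. These constants are fixed in advance.

   1.1 Integers $n_1=1,n_2,\dots$ with $n_{j+1}\ge2n_j$ and $3n_{j+1}^{-1/4}\le\rho(3n_j)$.

   1.2 Consecutive blocks $I_1,I_2,\dots$ partitioning $\mathbb N$, with $|I_k|=k^2$.

   1.3 The numbers $\varepsilon_k=\min_{j\in I_k}n_j^{-1/4}$.

2. The plan runs as follows, all draws being independent.

   2.1 Found a new *line*. Draw a strategy $s$ from $Q$, and choose a starting generation $k\ge1$ with probability $2^{-k}$.

   2.2 Draw $U_k$ uniformly from $\{1,\dots,\lceil k^2/\varepsilon_k^2\rceil\}$, and set $b_k=s_{U_k}$.

   2.3 Draw $J_k$ uniformly from $I_k$, and set $N_k=n_{J_k}$.

   2.4 Try $b_k$ a total of $N_k$ times. Let $D_k$ be $\mu^*$ minus the average of these payoffs.

   2.5 If $D_k>2N_k^{-1/4}$, the line *dies*; go to 2.1. Otherwise increase $k$ by 1 and go to 2.2.

The plan does not need $\sigma$. It uses payoffs only to decide whether a line dies.

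## CHAPTER 3

## ARENAS

### Section I: Sufficiency

Fix a problem basis. It is convenient to generate in advance an infinite sequence of independent lines. For each line we carry out steps 2.2–2.4 for every $k\ge1$, whether or not the plan will use that generation. The line is *immortal* if it passes the test in step 2.5 in its starting generation and in all later ones.

We first show that skipping ahead turns square summability into any prescribed rate.

**Lemma 3.1:** Let $\varepsilon_k$ be any positive numbers, and let $U_k$ be uniform on $\{1,\dots,\lceil k^2/\varepsilon_k^2\rceil\}$. If a fixed strategy $s$ satisfies $\sum_t\Delta(s_t)^2<\infty$, then with probability 1, $\Delta(s_{U_k})\le\varepsilon_k$ for all large $k$.

Proof: Let $V$ be the sum. At most $V/\varepsilon_k^2$ indices $t$ have $\Delta(s_t)>\varepsilon_k$. The probability that $U_k$ is one of them is at most $V/k^2$. Apply the Borel–Cantelli lemma. ∎

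The next lemma is the central step. It makes no assumption about $Q$ or about the environment.

**Lemma 3.2:** With probability 1, a line satisfies
$$|D_k-\Delta(b_k)|<N_k^{-1/4}\qquad\text{for all large }k,\tag{1}$$
and, if it is immortal,
$$\Delta(b_k)\le\rho(3N_k)\qquad\text{for all large }k.\tag{2}$$

Proof: Since $J_k\ge k$, we have $N_k\ge2^{k-1}$. Given $b_k$ and $N_k$, Chebyshev's inequality bounds the probability that the inequality in (1) fails by
$$\sigma^2N_k^{-1/2}\le\sigma^2\,2^{-(k-1)/2}.$$
These bounds are summable, which proves (1).

Now define the intervals
$$W_j=\{x:\rho(3n_j)<x<3n_j^{-1/4}\}.$$
They are pairwise disjoint, because $3n_i^{-1/4}\le\rho(3n_j)$ whenever $i>j$. The number $\Delta(b_k)$ therefore belongs to at most one of them. The index $J_k$ is independent of $b_k$ and uniform on $k^2$ values, so
$$P\{\Delta(b_k)\in W_{J_k}\}\le k^{-2}.$$
Hence, with probability 1, $\Delta(b_k)\notin W_{J_k}$ for all large $k$.

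An immortal line has $D_k\le2N_k^{-1/4}$ for all large $k$. By (1), it then has $\Delta(b_k)<3N_k^{-1/4}$. A number below this bound and outside $W_{J_k}$ is at most $\rho(3N_k)$. ∎

**Lemma 3.3:** If $Q\{\sum_t\Delta(s_t)^2<\infty\}>0$, a line is immortal with positive probability.

Proof: On the event that the sum is finite, Lemma 3.1 and (1) give, with probability 1,
$$D_k<\varepsilon_k+N_k^{-1/4}\le2N_k^{-1/4}\qquad\text{for all large }k.$$
So there is a fixed $k_0$ such that, with positive probability, all tests from generation $k_0$ onward are passed. The starting generation is independent of these tests and equals $k_0$ with probability $2^{-k_0}$. ∎

**Theorem 3.4:** In every problem basis for which $Q\{\sum_t\Delta(s_t)^2<\infty\}>0$, the plan $\mathrm{DP}(Q,\rho)$ satisfies, with probability 1,
$$\Delta(a_t)\le\rho(t)\qquad\text{for all large }t.$$

Proof: The lines are independent and identically distributed. By Lemma 3.3 there is, with probability 1, a first immortal line. Its predecessors use a finite number $t_0$ of trials in all.

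By the end of generation $k$, this line has made at most $\sum_{j\le J_k}n_j\le2N_k$ trials. For large $k$, every trial of that generation therefore occurs at a time $t\le t_0+2N_k\le3N_k$. By (2), $\Delta(a_t)\le\rho(3N_k)\le\rho(t)$. ∎

The plan keeps one line at a time. Finite loss is also attained in the form Holland proposed, with a population sampled in proportion to multiplicative weights.

Give a line weight $2^n$ if it is alive after $n$ trials, and weight 0 if it has died. Let $w$ be the total weight. At each step, found a new line with probability $1/(1+w)$, and otherwise select an existing line in proportion to its weight. The new or selected line makes its next trial. Take $\rho(t)=t^{-2}$.

**Corollary 3.5:** Under the hypothesis of Theorem 3.4, this population plan has finite loss with probability 1.

Proof: By (2), every line has finite total loss. It suffices to show that only finitely many lines are founded.

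Condition on the lines, and let $i$ be the first immortal one. If it is never founded, we are done. While it has made exactly $n$ trials, a founding and a selection of $i$ have probabilities in the ratio $1:2^n$. The probability of at least $h$ foundings during this period is thus at most $(1+2^n)^{-h}$, and their expected number is at most $2^{-n}$. Sum over $n$. ∎

### Section II: Necessity

A scheme whose squared gaps are summable gathers only a finite amount of information about its environment. The following lemma makes this precise. It is a quantitative form of a standard criterion for absolute continuity (Kakutani, 1948; Kabanov, Liptser and Shiryaev, 1977). Appendix A contains a proof.

**Lemma 3.6:** Let $\mu$ and $\mu'$ be problem bases. Suppose that $\mu(a)$ has a jointly measurable density $z(a,\cdot)$ with respect to $\mu'(a)$, and that
$$\int z(a,\cdot)^2\,d\mu'(a)\le e^{c(a)}$$
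for a measurable function $c\ge0$. Let $P$ and $P'$ be the laws of the seed and payoffs of one scheme in the two bases. Let $T\le\infty$, and let $B$ be an event determined by the seed and the first $T$ payoffs. If $\sum_{t\le T}c(a_t)\le m$ on $B$, then
$$P'(B)\ge e^{-m}P(B)^2 .$$

For $P=P_\Delta$ and $P'=P_0$ we may take $c=\kappa\Delta^2$. For any two bases with normal payoffs of variance 1 we may take $c=(\bar\mu-\bar\mu')^2$.

**Theorem 3.7:** Let $\mathcal E$ be any class of environments on any measurable space, and fix a regular noise. The following are equivalent.

a. $\mathcal E$ is an arena.

b. For every positive sequence $\rho$ there is a duplication plan which, in every basis over $\mathcal E$, satisfies with probability 1 the bound $\Delta(a_t)\le\rho(t)$ for all large $t$.

c. Some informed scheme has finite loss with probability 1 in every basis over $\mathcal E$.

d. Some scheme satisfies $P_\Delta\{\sum_t\Delta(a_t)^2<\infty\}>0$ for every $\Delta\in\mathcal E$.

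Proof: Suppose (a) holds. Replace $\rho(t)$ by $\min_{u\le t}\rho(u)$. Since $\Delta^2\le\Delta$, Theorem 3.4 gives (b). Taking $\rho(t)=2^{-t}$ in (b) gives (c). Applying (c) to the bases with the given regular noise gives (d).

Suppose (d) holds. Let $Q$ be the distribution of $(a_1,a_2,\dots)$ under $P_0$. It does not depend on the environment. For each $\Delta\in\mathcal E$ there is an $m$ such that the event $\{\sum_t\Delta(a_t)^2\le m\}$ has positive probability under $P_\Delta$. By Lemma 3.6, it has positive probability under $P_0$. Therefore
$$Q\Big\{\sum_t\Delta(s_t)^2<\infty\Big\}>0\qquad\text{for every }\Delta\in\mathcal E.$$
Draw $s$ from $Q$ and apply Lemma 3.1 with $\varepsilon_k=2^{-k}$. The distribution of the strategy $(s_{U_1},s_{U_2},\dots)$ shows that $\mathcal E$ is an arena. ∎

In particular, if any scheme attains gaps $O(t^{-0.51})$ with positive probability in each environment of a class, then a duplication plan attains gaps $O(e^{-t})$ with probability 1. No use of feedback, by genetic operators or otherwise, enlarges the family of classes in which finite loss is possible.

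Noise is essential here. Without it, the environments $\Delta(a)=|a-x|$ on $[0,1]$ are solved by one trial at 0. Corollary 3.10 shows that they do not form an arena.

Martin also asks when a scheme has a limiting set, to which all its choices are eventually confined. Pure arenas answer the corresponding question for optimal structures.

**Corollary 3.8:** A class $\mathcal E$ is a pure arena if and only if some informed scheme, in every basis over $\mathcal E$, makes only finitely many nonoptimal trials with probability 1.

Proof: In a pure arena, apply Theorem 3.4 with constant strategies and with $\rho(t)\to0$. The immortal line repeats a single structure, whose gap must be 0.

Conversely, run the given scheme with regular noise. For each $\Delta\in\mathcal E$ there is a $t$ with $P_\Delta\{\Delta(a_t)=0\}>0$. Lemma 3.6, with $T=t$ and $m=\kappa t$, gives $P_0\{\Delta(a_t)=0\}>0$. Let $\pi$ be the mixture, with weights $2^{-t}$, of the distributions of $a_t$ under $P_0$. ∎

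On a compact space the criterion can be stated without strategies. The third condition below is in the spirit of Kelley's (1959) criterion for the existence of a positive measure.

**Theorem 3.9:** Let $A$ be a compact metric space and $\mathcal E$ a class of continuous environments. The following are equivalent.

a. $\mathcal E$ is a pure arena.

b. $\mathcal E$ is an arena.

c. $\mathcal E$ is a countable union of classes $\mathcal F$ with $\inf_{\varepsilon>0}\gamma_\varepsilon(\mathcal F)>0$.

Proof: We know that (a) implies (b). Given (b), the class is the union of the classes
$$\mathcal F_m=\Big\{\Delta\in\mathcal E: Q\Big\{\sum_t\Delta(s_t)\le m\Big\}\ge1/m\Big\}.$$
A strategy with loss at most $m$ has gap at most $2m/T$ at half or more of its first $T$ terms. Sampling one of those $T$ terms uniformly shows that $\gamma_{2m/T}(\mathcal F_m)\ge1/(2m)$ for every $T$. This proves (c).

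Finally, suppose $\gamma_\varepsilon(\mathcal F)>c>0$ for all $\varepsilon$. Choose $\pi_n$ with $\pi_n\{\Delta\le1/n\}\ge c$ for all $\Delta\in\mathcal F$. A subsequence converges weakly to some $\pi$. The sets $\{\Delta\le\varepsilon\}$ are closed, so $\pi\{\Delta\le\varepsilon\}\ge c$ for every $\varepsilon>0$. Hence $\pi\{\Delta=0\}\ge c$. Each such $\mathcal F$ is therefore a pure arena, and (c) implies (a). ∎

**Corollary 3.10:** Let $A$ be a compact metric space, and fix a scheme and a regular noise. There is a countable set $H\subset A$ such that, for every continuous environment with a unique optimal structure lying outside $H$,
$$P_\Delta\Big\{\sum_t\Delta(a_t)^2=\infty\Big\}=1.$$

Proof: By Theorem 3.7, the continuous environments in which this probability is less than 1 form an arena. By Theorem 3.9, they form a pure arena. Let $H$ be the set of atoms of its distribution $\pi$. ∎

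This resembles the countability of points of superefficiency in estimation (Vovk, 2009). It requires neither smoothness nor concavity.

### Section III: The Limits of the Theorem

We first show that square summability is the exact threshold. Every speed that fails it can be attained outside an arena. The same example shows that compactness cannot be dropped from Theorem 3.9, and that a uniformly positive maximin volume does not ensure finite loss.

**Theorem 3.11:** Let $0<\rho(t)\le1$, $\rho(t)\to0$ and $\sum_t\rho(t)^2=\infty$. There is a class $\mathcal E$ on a countable space with these properties.

a. Some informed scheme, in every basis over $\mathcal E$, satisfies with probability 1 the bound $\Delta(a_t)\le\rho(t)$ for all large $t$.

b. $\gamma_\varepsilon(\mathcal E)\ge1/2$ for every $\varepsilon>0$.

c. $\mathcal E$ is not an arena.

Proof: Divide $\mathbb N$ into consecutive finite blocks $B_k$ with $\sum_{t\in B_k}\rho(t)^2\ge k^2$. Let $A=\mathbb N\times\{0,1\}$. For each binary sequence $x$, put into $\mathcal E$ the environment
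$$\Delta_x(t,u)=\tfrac12|u-x_k|+\tfrac14\rho(t)(1+x_{k+1}),\qquad t\in B_k .$$

(a) At time $t\in B_k$, try $(t,\hat x_k)$, where $\hat x_1=0$. The four possible values of $(x_k,x_{k+1})$ give four possible vectors of mean payoffs for the block. Choose the vector nearest to the observed payoffs in Euclidean distance, and let $\hat x_{k+1}$ be the corresponding value of $x_{k+1}$.

Any two of these vectors differ by at least $\rho(t)/4$ in coordinate $t$, so their distance is at least $k/4$. An error requires the noise to have a component of at least $k/8$ in one of three fixed directions. By Chebyshev's inequality, this has probability at most $192\sigma^2/k^2$, whatever the value of $\hat x_k$. So with probability 1, $\hat x_k=x_k$ for all large $k$. The gap at time $t$ is then at most $\rho(t)/2$.

(b) Use the uniform distribution on $(t,0)$ and $(t,1)$, where $\rho(t)\le\varepsilon$.

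(c) Fix a strategy. All gaps are positive, so it can have finite loss only if it visits infinitely many blocks. In that case, its first visit to block $k$ must have $u=x_k$ for all but finitely many of the blocks visited. If $x$ is chosen by tossing a fair coin, this has probability 0. By Fubini's theorem, any $Q$ gives probability 0 to finite loss for almost every $x$. ∎

Next, the skipping in step 2.2 cannot be avoided. On $A=\{1,2\}\times\mathbb N$, call a scheme *consecutive* if it tries $(i,k+1)$ only after it has tried $(i,k)$. Repetitions are allowed. If the two rows are regarded as strategies, Martin's sequential adaptive schemes are consecutive. The next result thus supports her negative conclusion for schemes that follow their strategies step by step.

**Theorem 3.12:** There is an arena with two environments in which, under normal noise of variance 1, no consecutive scheme has finite loss with probability 1 in both.

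Proof: For $i=1,2$, let $\Delta_i(i,k)=k^{-2}$ and $\Delta_i(3-i,k)=k^{-1}$. The two rows, taken as strategies, show that this is an arena.

Suppose that a consecutive scheme has finite loss in $\Delta_1$ with probability 1. Then the event $B=\{\sum_t\Delta_1(a_t)\le m\}$ has positive probability under $P_{\Delta_1}$ for some $m$. Since $(\Delta_1-\Delta_2)^2\le\Delta_1$, Lemma 3.6 gives $P_{\Delta_2}(B)>0$.

On $B$, every structure is tried finitely often. Also, only finitely many structures of row 2 are tried, since the harmonic series diverges. The scheme therefore passes through all of row 1, and its loss in $\Delta_2$ is infinite. ∎

Finally, finite loss with probability 1 cannot be replaced by finite expected loss, even in a pure arena.

**Theorem 3.13:** Let $A=\mathbb N$, with normal noise of variance 1. Every scheme has infinite expected loss in some environment in which the optimum is attained.

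Proof: Let $\Delta^a$ equal 0 at $a$ and 1 elsewhere. We may assume that the expected loss is finite in each $\Delta^a$. Choose an integer $m_a$ such that, in $\Delta^a$, the scheme makes at most $m_a$ trials away from $a$ with probability at least $1/2$. Choose integers $h_a\ge4a\,e^{2m_a+1}$. Define $\Delta(1)=0$ and $\Delta(a)=1/h_a$ for $a\ge2$.

Fix $a\ge2$ and put $T=m_a+h_a^2$. Let $B$ be the event that at most $m_a$ of the first $T$ trials are away from $a$. On $B$,
$$\sum_{t\le T}\big(\Delta(a_t)-\Delta^a(a_t)\big)^2\le m_a+T/h_a^2\le2m_a+1 .$$
Lemma 3.6 gives $P_\Delta(B)\ge\frac14e^{-2m_a-1}$. On $B$ the loss in $\Delta$ is at least $h_a$. The expected loss in $\Delta$ is therefore at least $a$, for every $a\ge2$. ∎

## CHAPTER 4

## AN UNKNOWN OPTIMUM VALUE

Martin considered replacing $\mu^*$ by an estimate. Finite loss does not in general survive this change. Take two structures with normal payoffs of variance 1. If a scheme tries the second only finitely often when the means are $(0,-1)$, then by Lemma 3.6 it does so with positive probability when the means are $(0,1)$.

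We show that the additional loss can nevertheless be made to grow arbitrarily slowly. Cowan and Katehakis (2020) proved this for finitely many structures. For arenas it follows from a result about all schemes. Call a sequence $r$ a *growth rate* if $1\le r(1)\le r(2)\le\cdots$ and $r(T)\to\infty$.

**Theorem 4.1:** For every scheme $\Phi$ and growth rate $r$ there is a scheme $\Phi'$ with the following property. In every problem basis in which $\Phi$ has $L_T=O(r(T))$ with positive probability, $\Phi'$ has $L_T=O(r(T))$ with probability 1.

Proof: Since $L_T\le T$, we may assume that $\liminf r(T)/T=0$. Choose an infinite set $G$ of times, with infinite complement, such that $|G\cap[1,T]|\le r(T)$ for all $T$.

We use two infinite families of independent copies of $\Phi$, called working copies and reference copies. Each sees only its own payoffs, so its whole run may be regarded as generated in advance. Write $a^i_t$ for the structures of working copy $i$, and $L^i_n$ for its loss in its first $n$ trials.

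Times outside $G$ are given to the current working copy, initially copy 1. Times in $G$ are used for successive *audits* $m=1,2,\dots$. If $i$ is the current working copy, audit $m$ proceeds as follows.

1. Let $h$ be the smaller of $m$ and the number of trials copy $i$ has made.
2. Advance each of the first $m$ reference copies until it has made $m$ trials. Let $R_m$ be the list of these $m^2$ structures.
3. Make $m^8$ fresh trials of each structure in $R_m$ and of each of $a^i_1,\dots,a^i_h$. Denote the average payoffs by $\hat\mu(a)$, and put $\hat\mu^*=\max_{a\in R_m}\hat\mu(a)$.
4. For $n\le h$, put $\hat L_n=\sum_{t\le n}(\hat\mu^*-\hat\mu(a^i_t))$. If $\hat L_n>i\,r(n)+1$ for some $n\le h$, dismiss copy $i$ and start copy $i+1$.

Call the audit accurate if all its averages are within $m^{-2}$ of their means. There are at most $2m^2$ averages, so Chebyshev's inequality bounds the probability of inaccuracy by $2\sigma^2/m^2$. With probability 1, all but finitely many audits are accurate. Put $\delta_m=\min_{a\in R_m}\Delta(a)$. In an accurate audit,
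$$|\hat L_n-(L_n^i-n\delta_m)|\le2/m\qquad\text{for all }n\le h.\tag{3}$$

Call working copy $i$ sound if $L^i_n\le i\,r(n)$ for all $n$. These events are independent, and their probabilities tend to the positive probability that $\Phi$ has loss $O(r)$. So infinitely many copies are sound. By (3), an accurate audit with $m\ge2$ does not dismiss a sound copy. Only finitely many sound copies can therefore be dismissed. Hence some copy $i$, started at a finite time $t_0$, is kept forever.

With probability 1, some reference copy has loss $O(r)$. Since $\liminf r(T)/T=0$, that copy tries structures with arbitrarily small gaps. Thus $\delta_m\to0$.

Fix $n$ and let $m\to\infty$. Eventually $h\ge n$, and (3) gives $\hat L_n\to L^i_n$. As copy $i$ is never dismissed, $L_n^i\le i\,r(n)+1$. Adding the losses of the earlier copies and of the audits, we obtain
$$L_T\le t_0+i\,r(T)+1+r(T).\qquad∎$$

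We may take $\Phi$ to be a random choice among countably many schemes. Then $\Phi'$ attains a given growth rate wherever any one of them does. This differs from the situation for expected loss, where combining schemes can cost about $\sqrt T$ even if one of them has logarithmic loss (Pacchiano et al., 2020).

**Corollary 4.2:** Let $\mathcal E$ be an arena and $r$ a growth rate. There is a scheme, not using $\mu^*$, which in every basis over $\mathcal E$ satisfies with probability 1 the bound $L_T\le r(T)$ for all large $T$.

Proof: Let $\Phi$ follow a strategy drawn from $Q$, and apply Theorem 4.1 with the growth rate $\sqrt r$. ∎

We close the chapter with a converse. Give $C(A)$ the uniform norm. A subset of $C(A)$ is *analytic* if it is a continuous image of a complete separable metric space. All Borel subsets are analytic. The first step of the proof below is a standard reduction in descriptive set theory (see Kechris, 1995).

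**Theorem 4.3:** Let $A$ be a compact metric space, and let $\mathcal E\subset C(A)$ be an analytic class of environments that is not an arena. Take normal noise of variance 1. There is a growth rate $r$ such that every scheme, informed or not, has an environment $\Delta\in\mathcal E$ with
$$P_\Delta\Big\{\limsup_{T\to\infty}L_T/r(T)=\infty\Big\}=1 .$$

Proof: Write $\mathcal E=\varphi(X)$, where $\varphi$ is continuous and $X$ is a complete separable metric space. Fix a countable base for $X$. Let $X_0$ be the union of the basic open sets whose images are arenas. Then $\varphi(X_0)$ is an arena, so the closed set $X'=X\setminus X_0$ is nonempty.

List the basic open sets that meet $X'$ as $V_1,V_2,\dots$, with repetitions if necessary. Put $\mathcal F_j=\varphi(V_j\cap X')$. No $\mathcal F_j$ is an arena. Otherwise $\varphi(V_j)\subset\mathcal F_j\cup\varphi(X_0)$ would be one, and $V_j$ would lie in $X_0$.

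By Theorem 3.9, $\gamma_\varepsilon(\mathcal F_j)\to0$ as $\varepsilon\to0$. We can therefore choose integers $0=T_0<T_1<\cdots$ with
$$\gamma_{m^2/T_m}(\mathcal F_j)\le e^{-m^2}\qquad\text{for all }j\le m.\tag{4}$$
Define $r(T)=m$ for $T_{m-1}<T\le T_m$.

Suppose that some scheme has loss $O(r)$ with positive probability in every member of $\mathcal E$. Then $X'$ is the union, over positive integers $C$, of the sets
$$K_C=\big\{x\in X': P_{\varphi(x)}\{L_{T_m}\le Cm\}\ge1/C\text{ for all }m\big\}.$$

These sets are closed. To see this, let environments converge uniformly. The laws of the seed and the first $T$ payoffs then converge in total variation, and the losses $L_T$ converge uniformly over runs. It follows that $P_\Delta\{L_T\le\ell\}$ is upper semicontinuous in $\Delta$. By Baire's theorem, some $K_C$ contains some $V_j\cap X'$.

For every $\Delta\in\mathcal F_j$, Lemma 3.6 and the inequality $\Delta^2\le\Delta$ now give
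$$P_0\Big\{\sum_{t\le T_m}\Delta(a_t)\le Cm\Big\}\ge C^{-2}e^{-Cm}.$$
On this event, at least half of the first $T_m$ structures have gap at most $2Cm/T_m$. Run the scheme under $P_0$ and sample one of its first $T_m$ structures uniformly. The resulting distribution shows that
$$\gamma_{2Cm/T_m}(\mathcal F_j)\ge\tfrac12C^{-2}e^{-Cm}.$$
For large $m$ we have $2Cm\le m^2$, and this contradicts (4). ∎

## CHAPTER 5

## CONCLUSIONS

Theorem 3.7 shows that the arena is the exact condition for finite loss with probability 1 when payoffs are noisy and the optimum value is known. Holland's hypothesis was therefore the right one, although his plan did not achieve its purpose. A plan that does achieve it skips ahead along its strategies and duplicates each structure a random number of times.

The same theorem gives a dichotomy for the speed of convergence. Either every speed is attainable throughout a class, or no square summable speed is. Theorems 3.11–3.13 show that this threshold is exact, that skipping is necessary, and that the expected loss may be infinite. These are asymptotic results. They give no useful bound on the time at which the last line is founded.

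Without the optimum value, arenas permit loss of arbitrarily slow growth (Corollary 4.2). Among analytic classes of continuous environments on a compact metric space, no other class does (Theorem 4.3).

Three problems are left open for arbitrary spaces of structures. One is to characterize finite expected loss. Another is to characterize arbitrarily slow loss without compactness. The third is to characterize finite loss when the optimum value is unknown but is tied to the environment by a known relation.

## APPENDIX A

Proof of Lemma 3.6: Let $Y_t$ be the payoff at time $t$, and let $\mathcal H_t$ be the $\sigma$-field generated by the seed and $Y_1,\dots,Y_t$. Put $C_0=0$ and
$$C_t=\sum_{u\le t}c(a_u),\qquad\tau=\sup\{t\le T:C_t\le m\}.$$
The structure $a_t$ is determined before trial $t$. Hence the event $\{t\le\tau\}$ belongs to $\mathcal H_{t-1}$.

Let $\tilde P$ be the law obtained by drawing $Y_t$ from $\mu(a_t)$ when $t\le\tau$, and from $\mu'(a_t)$ afterward. On $\mathcal H_n$, its density with respect to $P'$ is the martingale
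$$Z_n=\prod_{t\le\min(n,\tau)}z(a_t,Y_t).$$
By hypothesis, $Z_n^2\exp(-C_{\min(n,\tau)})$ is a supermartingale under $P'$ with initial value 1. Since $C_{\min(n,\tau)}\le m$, we get $E'[Z_n^2]\le e^m$.

Thus $Z_n$ converges in $L^2(P')$ to some $Z$ with $E'[Z^2]\le e^m$. The measures $\tilde P$ and $Z\,dP'$ agree on every $\mathcal H_n$, so they are equal. The Cauchy–Schwarz inequality gives
$$\tilde P(B)^2\le e^mP'(B).$$

Finally, construct runs with laws $P$ and $\tilde P$ from the same seed, obtaining their payoffs by applying quantile functions to the same independent uniform variables. The runs agree through trial $\tau$. If the first run belongs to $B$, then $\tau=T$, so the second belongs to $B$ as well. Hence $P(B)\le\tilde P(B)$, and the lemma follows. ∎
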